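\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\ALC}{$\mathrm{LE}$-$\mathcal{ALC}$}
\newcommand{\FALC}{$\mathrm{LE}$-$\mathcal{FALC}$}
\newcommand{\FALCp}{$\mathrm{LE}$-$\mathcal{FALC}^{+}$}
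\newcommand{\PT}{\ensuremath{\mathsf{P}}}
\newcommand{\PS}{\ensuremath{\mathsf{PSPACE}}}

\title{The Complexity of Fuzzy Lattice-based Description Logic\\
with Acyclic and Cyclic Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding and Manoorkar recently introduced the description logic \FALC{} of fuzzy
formal concepts. They showed that consistency is decidable in polynomial time
for ABoxes, and in exponential time in the presence of acyclic TBoxes. We
replace the exponential bound by optimal ones, and we also settle the case of
cyclic concept definitions, for every signature with at least one modal role.
With at most one box role and at most one diamond role, consistency is
\PT-complete for acyclic TBoxes and \PS-complete for cyclic definitions. For
every other signature it is \PS-complete for acyclic TBoxes and undecidable for
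cyclic definitions. Our upper bounds, including a polynomial one for ABoxes,
allow $\top$, $\bot$ and inverse roles. They hold over every complete
distributive (commutative, integral) residuated lattice of truth values, whose
operations are counted at unit cost. The lower bounds hold in the original
language and use only the truth degree $1$.
\end{abstract}

\section{Introduction}

Formal Concept Analysis (FCA) describes a category by its objects and its
features. The resulting concepts form a complete lattice which need not be
distributive, so classical description logics are not suited to reasoning about
them. Van der Berg et al.~\cite{vdB} designed the description logic \ALC{} for
this purpose. Its models are formal contexts with additional relations, and
these relations induce normal box and diamond operators on the concept lattice.

Building on fuzzy FCA \cite{Bel} and its modal logic \cite{CPRTW}, Ding and
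Manoorkar \cite{DM} defined the many-valued version \FALC. Their main result is
a tableaux algorithm which decides the consistency of ABoxes in polynomial time.
Acyclic TBoxes are handled by unraveling the definitions, at an exponential
cost. The same exponential bound appears in the work of Manoorkar and Wang
\cite{MW} on query answering, where the logic is crisp and has just one box and
one diamond. Several extensions are left for future work in \cite{DM}. Among
them are the concepts $\top$ and $\bot$, whose obvious tableaux rules may fail
to terminate, as well as cyclic TBoxes, inverse roles, and concepts generated
by an object or a feature, which we call \emph{nominals}.

In this paper we determine the complexity of consistency for TBoxes made of
concept definitions, with or without cycles. Call a signature \emph{narrow} if
it has at most one box role and at most one diamond role, and \emph{wide}
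otherwise. For every signature with at least one role, and for the language
extended with $\top$, $\bot$ and inverse roles, we obtain the following
classification (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & bound in \cite{DM} & narrow signature & wide signature\\
\hline
no TBox & polynomial time & in \PT & in \PT\\
acyclic TBox & exponential time & \PT-complete & \PS-complete\\
cyclic definitions & none & \PS-complete & undecidable\\
\hline
\end{tabular}
\end{center}
Thus the exponential cost of acyclic TBoxes can be avoided for the narrow
signatures and, unless $\PT=\PS$, only for them. The truth values may come from
any nontrivial complete distributive residuated lattice, assumed commutative and
integral. As in \cite{DM}, an operation on truth values counts as one step. Over
Heyting algebras we also show that nominals give the complexities in the last
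row, even without a TBox. We do not treat general concept inclusions.

Our upper bounds come from a weighted calculus whose sequents consist of two
concepts and a word of roles. Its logical rules are those of the cut-free
display calculus for $\mathrm{LE}$-logics \cite{GJLPT}, restricted to unary
operators and taken up to display equivalence. The lattice rules go back to
Whitman \cite{Whi}, and polynomial algorithms for lattices without operators are
classical \cite{Cos}. Terminating tableaux for the validity of crisp sequents
were recently derived from the display calculus in \cite{DGPPS}. Our model
construction is a many-valued form of the residuated frame method
\cite{GJ,GJLPT}, followed by a fixed point argument which solves the
definitions. The complexity is then governed by the words that can occur in a
derivation.

The lower bound for acyclic TBoxes adds alternation to Nebel's reading of
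terminologies as automata \cite{Neb}. For cyclic definitions we use the word of
a sequent as a queue. Queues have similarly been used to show that asynchronous
subtyping of recursive session types is undecidable \cite{BCZ,LY}, and the idea
of checking a condition in a side branch of a derivation is familiar from linear
logic \cite{LMSS}.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} collects the background. Section~\ref{sec:logic}
defines the logic and states the main theorem, and Section~\ref{sec:examples}
gives two examples. Section~\ref{sec:algo} presents the algorithm and bounds its
cost. Sections~\ref{sec:sound} and~\ref{sec:complete} prove it sound and
complete. Section~\ref{sec:lower} contains the lower bounds, one lemma for which
is proved in Appendix~\ref{app:proofs}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

This section fixes the semantics, following \cite{Bel,CPRTW,DM}, and states two
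results from automata theory that we will use.

\subsection{Many-valued polarity-based semantics}

Throughout, $\HH=(H,\vee,\wedge,\otimes,\to,0,1)$ is a \emph{complete
distributive residuated lattice} with $0\neq1$. That is,
$(H,\vee,\wedge,0,1)$ is a complete lattice satisfying the finite distributive
law, $(H,\otimes,1)$ is a commutative monoid, and $\alpha\otimes\beta\le\beta'$
iff $\alpha\le\beta\to\beta'$. Heyting algebras are the case $\otimes=\wedge$.
The proofs in \cite{DM} are given for completely distributive Heyting algebras,
and a footnote there points out an extension to residuated lattices satisfying
both infinite distributive laws.

For $R:A\times X\to H$, $f\in H^A$ and $g\in H^X$, put
\[
R^{(1)}[f](x)=\bigwedge_{a\in A}\bigl(f(a)\to R(a,x)\bigr),\qquad
R^{(0)}[g](a)=\bigwedge_{x\in X}\bigl(g(x)\to R(a,x)\bigr).
\]
We write $\{\alpha/z\}$ for the map with value $\alpha$ at $z$ and $0$
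elsewhere. An \emph{$\HH$-valued formal context} is a triple $(A,X,I)$ with
$A,X\ne\emptyset$ and $I:A\times X\to H$. Let $f^\uparrow=I^{(1)}[f]$ and
$g^\downarrow=I^{(0)}[g]$. Maps of these two forms are called
\emph{Galois-stable}, and they are closed under pointwise meets. A \emph{fuzzy
formal concept} is a pair $c=(\val c,\descr c)$ with
$\val c^\uparrow=\descr c$ and $\descr c^\downarrow=\val c$. Its components are
its \emph{extension} and \emph{intension}. We put $c\le d$ iff
$\val c\le\val d$ pointwise, or equivalently $\descr d\le\descr c$. This gives a
complete lattice, in which $\val{c\wedge d}=\val c\wedge\val d$ and
$\descr{c\vee d}=\descr c\wedge\descr d$. An object $a$ generates the concept
$\gamma a$ with intension $I(a,\cdot)$, and a feature $x$ generates the concept
$\mu x$ with extension $I(\cdot,x)$.

\begin{definition}
Let $\Sigma$ be a set of \emph{roles}. An \emph{$\HH$-valued enriched formal
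context} is a context $(A,X,I)$ together with relations $R_r:A\times X\to H$,
for $r\in\Sigma$, which are \emph{$I$-compatible}: all the maps
$R_r^{(0)}[\{\alpha/x\}]$ and $R_r^{(1)}[\{\alpha/a\}]$ are Galois-stable. The
operators $[r]$ and $\dia r$ on its concept lattice are given by
\[
\val{[r]c}=R_r^{(0)}[\descr c],\qquad \descr{\dia rc}=R_r^{(1)}[\val c].
\]
\end{definition}

The operators are well defined, since
$R_r^{(0)}[g]=\bigwedge_xR_r^{(0)}[\{g(x)/x\}]$ is Galois-stable, and likewise
$R_r^{(1)}[f]$. Diamond relations have domain $X\times A$ in \cite{DM}. We have
transposed them in order to treat all roles alike.

The \emph{degree of inclusion} of $c$ in $d$ is
\[
S(c,d)=\bigwedge_{a}\bigl(\val c(a)\to\val d(a)\bigr)
      =\bigwedge_{x}\bigl(\descr d(x)\to\descr c(x)\bigr).
\]
The two expressions agree because both equal
$\bigwedge_{a,x}\bigl((\val c(a)\otimes\descr d(x))\to I(a,x)\bigr)$.

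\begin{lemma}\label{lem:S}
The following hold in every $\HH$-valued enriched formal context.
\begin{enumerate}
\item $S(c,d)=1$ iff $c\le d$, and $S(c,d)\otimes S(d,e)\le S(c,e)$. Hence $S$
is antitone in its first argument and monotone in its second.
\item $S(c,d\wedge e)=S(c,d)\wedge S(c,e)$ and
$S(c\vee d,e)=S(c,e)\wedge S(d,e)$.
\item $S(\dia rc,d)=S(c,[r]d)$. Hence $\dia r$ and $[r]$ are monotone, and
$\dia r[r]c\le c\le[r]\dia rc$.
\item $S(\gamma a,c)=\val c(a)$, $S(c,\mu x)=\descr c(x)$,
$S(\gamma a,\mu x)=I(a,x)$ and $S(\gamma a,[r]\mu x)=R_r(a,x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from residuation. Item 2 holds because $\alpha\to(\cdot)$
preserves meets. In item 3, both sides equal
$\bigwedge_{a,x}\bigl((\val c(a)\otimes\descr d(x))\to R_r(a,x)\bigr)$, so
$\dia r$ is left adjoint to $[r]$ by item 1. For item 4, we have
$S(\gamma a,c)=\bigwedge_x(\descr c(x)\to I(a,x))=\val c(a)$. The second
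equation is dual, and the third is a special case. Finally, by
$I$-compatibility $R_r(a,\cdot)=R_r^{(1)}[\{1/a\}]$ is the intension of some
concept $e$. Therefore
\[
S(\gamma a,[r]\mu x)=\val{[r]\mu x}(a)
=\bigwedge_y\bigl(\descr{\mu x}(y)\to\descr e(y)\bigr)
=S(e,\mu x)=\descr e(x)=R_r(a,x).\qedhere
\]
\end{proof}

\subsection{One-counter games and one-letter automata}

A \emph{one-counter game} has finitely many control states, each owned by one of
two players, and a counter ranging over $\mathbb N$. The available transitions
depend on the state and on whether the counter is zero. A transition changes the
state and adds $-1$, $0$ or $1$ to the counter. The following is a special case
of Serre's theorem on parity games.

\begin{fact}[\cite{Ser}]\label{fact:game}
Given a one-counter game, it is decidable in polynomial space whether the first
player can force a visit to a given set of states, starting from a given state
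with counter $0$.
\end{fact}

A \emph{one-letter alternating automaton} consists of a finite set $Q$ of
states, an initial state $q_0$, a set $Q_f\subseteq Q$, and for each $q\in Q$ a
formula $\eta(q)$ built from states with $\wedge$ and $\vee$. A state $q$
accepts $0$ iff $q\in Q_f$. It accepts $k+1$ iff $\eta(q)$ holds when exactly
the states accepting $k$ are made true. (Truth constants can be simulated by
states $q$ with $\eta(q)=q$.)

\begin{fact}[\cite{Hol,JS}]\label{fact:afa}
Deciding whether the initial state of a one-letter alternating automaton accepts
some number is \PS-complete.
\end{fact}

\section{Description logic \FALCp}\label{sec:logic}

A \emph{signature} is a pair of finite sets, $\cG$ of \emph{box roles} and $\cF$
of \emph{diamond roles}, such that $\Sigma=\cG\cup\cF$ is nonempty. It is
\emph{narrow} if $|\cG|\le1$ and $|\cF|\le1$, and \emph{wide} otherwise. We allow
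$\cG$ and $\cF$ to overlap. For $r\in\cG\cap\cF$, both adjoint operators $[r]$
and $\dia r$ are in the language. In the notation of \cite{DM}, the diamond
relation is then the converse of the box relation, and this is what we mean by
\emph{inverse roles}. The \emph{concepts} of \FALCp{} are
\[
C::=N\mid\top\mid\bot\mid C\wedge C\mid C\vee C\mid[r]C\mid\dia sC,
\]
where $N$ is a concept name, $r\in\cG$ and $s\in\cF$. The concepts of \FALC{}
are obtained by dropping $\top$ and $\bot$ and taking $\cG\cap\cF=\emptyset$.
\emph{Concepts with nominals} may also contain the atoms $\{a\}$ and $\{x\}$,
for object names $a$ and feature names $x$.

The \emph{ABox terms} are $a:C$, $x::C$, $I(a,x)$ and $R_r(a,x)$ for
$r\in\Sigma$. An \emph{ABox} $\cA$ is a finite set of \emph{positive assertions}
$\alpha\le t$ and \emph{negative assertions} $\alpha\not\le t$, where $t$ is an
ABox term and $\alpha\in H$ is the \emph{degree} of the assertion. We write
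$\cA^+$ for its set of positive assertions. A \emph{definitional TBox} $\cT$ is
a finite set of definitions $N\equiv C$, with at most one for each concept name
$N$. Names without a definition are \emph{primitive}. The TBox is \emph{acyclic}
if the relation ``$N'$ occurs on the right-hand side of the definition of $N$''
has no cycle. A \emph{knowledge base} is a pair $\cK=(\cA,\cT)$ with $\cT$
definitional.

An \emph{interpretation} $\cM$ is an $\HH$-valued enriched formal context
together with an object $a^\cM$, a feature $x^\cM$ and a fuzzy formal concept
$N^\cM$ for all names $a$, $x$ and $N$. We put $\{a\}^\cM=\gamma a^\cM$ and
$\{x\}^\cM=\mu x^\cM$, and evaluate the other constructors in the concept
lattice. The \emph{value} $t^\cM$ of the four kinds of term is, respectively,
\[
\val{C^\cM}(a^\cM),\qquad\descr{C^\cM}(x^\cM),\qquad I(a^\cM,x^\cM),\qquad
R_r(a^\cM,x^\cM).
\]
The interpretation satisfies $\alpha\le t$ if $\alpha\le t^\cM$, and it
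satisfies $\alpha\not\le t$ otherwise. It satisfies $N\equiv C$ if
$N^\cM=C^\cM$. Thus cyclic definitions are read as equations, like all TBox
axioms in \cite{DM}. A knowledge base is \emph{consistent} if it has a
\emph{model}, that is, an interpretation satisfying all of its members.

In upper bounds, an element of $\HH$ occupies one memory cell, and each use of
$\wedge$, $\vee$, $\otimes$ or $\le$ in $\HH$ takes one step.
Corollary~\ref{cor:turing} removes this convention for the usual algebras. The
lower bounds are ordinary many-one reductions.

\begin{theorem}[Main theorem]\label{thm:main}
Fix a signature and a nontrivial complete distributive residuated lattice $\HH$.
Consistency of \FALCp{} knowledge bases without nominals is
\begin{enumerate}
\item in \PT{} for the empty TBox;
\item for acyclic TBoxes, \PT-complete if the signature is narrow, and
\PS-complete if it is wide;
\item for arbitrary definitional TBoxes, \PS-complete if the signature is
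narrow, and $\Pi^0_1$-complete, hence undecidable, if it is wide.
\end{enumerate}
If $\HH$ is a Heyting algebra and nominals are allowed, then the complexities in
item 3 hold both for the empty TBox and for arbitrary definitional TBoxes. All
the lower bounds hold without $\top$, $\bot$ and inverse roles, and with $1$ as
the only degree.
\end{theorem}

\section{Examples of \FALCp{} knowledge bases}\label{sec:examples}

Our first example shows the cost of unraveling. The acyclic TBox
\[
\{N_{i+1}\equiv[r]N_i\wedge(N_i\vee P)\mid 0\le i<k\}
\]
has $k$ definitions, but the unraveled form of $N_k$ contains $2^k$ occurrences
of $N_0$. Only one role is used, so knowledge bases with this TBox fall under
the polynomial case of Theorem~\ref{thm:main}.

For a cyclic example, let $P$ be the category of comedies, and let $R_r$ record
the degree to which a critic attributes a feature to a film. Under the
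definition $N\equiv P\wedge[r]N$, the members of $N$ are comedies, are comedies
according to the critic, and so on for every iteration of $[r]$. Take $H=[0,1]$,
a film $a$, the feature $x$ of being funny, and the ABox
\[
\{\,0.8\le a:N,\quad 0.7\le x::P,\quad 0.6\not\le R_r(a,x)\,\}.
\]
We will see at the end of Section~\ref{sec:complete} that this knowledge base is
inconsistent for the G\"odel t-norm, and consistent for the \L ukasiewicz and
product t-norms.

\section{Algorithm for checking consistency of knowledge bases}\label{sec:algo}

Fix a knowledge base $\cK=(\cA,\cT)$ of size $n$, possibly with nominals. A
\emph{sequent} is an expression $C\vdash_wD$, where the \emph{sides} $C$ and $D$
are concepts with nominals and $w\in\Sigma^*$. For $w=r_1\cdots r_k$, it is to
be read as the inclusion of $C$ in $[r_1]\cdots[r_k]D$. The empty word is
$\eps$. Each rule below has a \emph{weight} in $H$.

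\medskip\noindent\textbf{Axioms} (weight $1$). Here $E$ is a concept name or a
nominal.
\[
E\vdash_\eps E\ \ (\mathrm{Id})\qquad\qquad\bot\vdash_wD\qquad\qquad
C\vdash_w\top
\]
\textbf{Rules for the connectives} (weight $1$). Here $i\in\{1,2\}$.
\begin{gather*}
\frac{C_i\vdash_wD}{C_1\wedge C_2\vdash_wD}\,(\wedge_L)\qquad
\frac{C\vdash_wD_1\quad C\vdash_wD_2}{C\vdash_wD_1\wedge D_2}\,(\wedge_R)\\[1ex]
\frac{C_1\vdash_wD\quad C_2\vdash_wD}{C_1\vee C_2\vdash_wD}\,(\vee_L)\qquad
\frac{C\vdash_wD_i}{C\vdash_wD_1\vee D_2}\,(\vee_R)\\[1ex]
\frac{C\vdash_wD}{[r]C\vdash_{rw}D}\,(\Box_L)\quad
\frac{C\vdash_{wr}D}{C\vdash_w[r]D}\,(\Box_R)\quad
\frac{C\vdash_{sw}D}{\dia sC\vdash_wD}\,(\Diamond_L)\quad
\frac{C\vdash_wD}{C\vdash_{ws}\dia sD}\,(\Diamond_R)
\end{gather*}
\textbf{TBox rules} (weight $1$), for each definition $N\equiv B$ in $\cT$.
\[
\frac{B\vdash_wD}{N\vdash_wD}\,(\equiv_L)\qquad
\frac{C\vdash_wB}{C\vdash_wN}\,(\equiv_R)
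\]
\textbf{ABox rules} (weight $\alpha$), one for each assertion in $\cA^+$. The
last two have no premise.
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\alpha\le a:B&\alpha\le x::B&\alpha\le I(a,x)&\alpha\le R_r(a,x)\\[1ex]
\dfrac{B\vdash_wD}{\{a\}\vdash_wD}&\dfrac{C\vdash_wB}{C\vdash_w\{x\}}&
\{a\}\vdash_\eps\{x\}&\{a\}\vdash_r\{x\}
\end{array}
\]

Call a map $d$ from sequents to $H$ \emph{closed} if
$\alpha\otimes\bigwedge_id(\sigma_i)\le d(\sigma)$ for every instance of an
axiom or rule with weight $\alpha$, premises $\sigma_i$ and conclusion $\sigma$.
By the Knaster--Tarski theorem there is a least closed map $\delta$, and it
satisfies
\begin{equation}\label{eq:fix}
\delta(\sigma)=\bigvee\Bigl(\alpha\otimes\bigwedge_i\delta(\sigma_i)\Bigr),
\end{equation}
where the join ranges over the $O(n)$ instances with conclusion $\sigma$. To the
terms $t$ of the forms $a:C$, $x::C$, $I(a,x)$ and $R_r(a,x)$ we assign,
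respectively, the sequents $\sigma_t$ given by
\[
\{a\}\vdash_\eps C,\qquad C\vdash_\eps\{x\},\qquad\{a\}\vdash_\eps\{x\},\qquad
\{a\}\vdash_r\{x\}.
\]

\begin{definition}
The knowledge base $\cK$ has a \emph{clash} if $\alpha\le\delta(\sigma_t)$ for
some negative assertion $\alpha\not\le t$ in $\cA$.
\end{definition}

The algorithm computes $\delta(\sigma_t)$ for each negative assertion. It
answers ``inconsistent'' if it finds a clash, and ``consistent'' otherwise. In
the absence of cycles and nominals, it evaluates \eqref{eq:fix} recursively. In
the remaining cases it uses the following description of $\delta$.

For $\cB\subseteq\cA^+$, let $m(\cB)$ be the meet of the degrees in $\cB$, with
$m(\emptyset)=1$. A sequent is \emph{$\cB$-derivable} if it has a finite
derivation whose ABox rules all come from $\cB$. Put
\[
\delta^\circ(\sigma)=\bigvee\{m(\cB)\mid\cB\subseteq\cA^+,\ \sigma
\text{ is $\cB$-derivable}\}.
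\]

\begin{lemma}\label{lem:degree}
We have $\delta(\sigma)=\delta^\circ(\sigma)$ in each of the following cases:
\begin{enumerate}
\item $\HH$ is a Heyting algebra;
\item all degrees in $\cA^+$ equal $1$;
\item $\cK$ has no nominals, and at least one side of $\sigma$ has no nominals.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $\delta^\circ$ is always closed, so that
$\delta\le\delta^\circ$. Consider an instance with weight $\alpha$, premises
$\sigma_i$ and conclusion $\sigma$. If each $\sigma_i$ is $\cB_i$-derivable,
then $\sigma$ is $\cB$-derivable, where $\cB$ is $\bigcup_i\cB_i$ together with
the assertion used by the instance, if any. Moreover
$m(\cB)=\alpha\wedge\bigwedge_im(\cB_i)$. The joins defining $\delta^\circ$ are
finite, so distributivity gives
$\alpha\wedge\bigwedge_i\delta^\circ(\sigma_i)\le\delta^\circ(\sigma)$. This
suffices, because $\alpha\otimes\beta\le\alpha\wedge\beta$.

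For the converse, we show $m(\cB)\le\delta(\sigma)$ by induction on a
$\cB$-derivation of $\sigma$. The step is immediate for axioms and rules of
weight $1$, which settles case 2. An ABox rule from $\cB$ has weight
$\alpha\ge m(\cB)$, which settles case 1. In case 3, a side without nominals
stays without nominals when we pass from a conclusion to a premise. So every
ABox rule in the derivation has a premise, and neither side of that premise
contains a nominal. No ABox rule occurs above it, so its $\delta$-value is $1$.
The conclusion therefore has $\delta$-value at least
$\alpha\otimes1\ge m(\cB)$.
\end{proof}

\begin{theorem}[Termination]\label{thm:term}
For knowledge bases without nominals, the existence of a clash is
\begin{enumerate}
\item decidable in polynomial space if $\cT$ is acyclic;
\item decidable in polynomial time if $\cT$ is acyclic and the signature is
narrow;
\item decidable in polynomial time if $\cT=\emptyset$;
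\item decidable in polynomial space if the signature is narrow;
\item semi-decidable in general.
\end{enumerate}
If $\HH$ is a Heyting algebra, items 4 and 5 also hold with nominals.
\end{theorem}
\begin{proof}
Fix a term $t$ occurring in $\cA$. A \emph{path} is a sequence of sequents which
starts at $\sigma_t$ and passes at each step from a conclusion to one of its
premises. A sequent on a path is \emph{reachable}. Each step replaces either the
left side by a left successor or the right side by a right successor. Here the
\emph{left successors} of $C$ are its immediate subconcepts, its defining
concept if $C$ is a defined name, and the concepts $B$ with
$(\alpha\le a:B)\in\cA$ if $C=\{a\}$. \emph{Right successors} are defined in the
same way, with features in place of objects. The sides of reachable sequents are
therefore among $O(n)$ concepts.

\smallskip\noindent1.~The TBox is acyclic and a nominal is never a successor,
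so both successor graphs are acyclic. Hence paths have length $O(n)$, and so do
the words of reachable sequents. Equation \eqref{eq:fix} is thus a recursion of
depth $O(n)$ with $O(n)$ calls at each node. Depth-first evaluation uses
polynomial space. If computed values are stored instead, the time is polynomial
in $n$ and the number of reachable sequents. For items 2 and 3 it remains to
bound that number.

\smallskip\noindent2.~If $\Sigma=\{r\}$, all words lie in $r^*$. Otherwise
$\cG=\{r\}$ and $\cF=\{s\}$ with $r\ne s$. Along a path, $s$ is added only at
the front of the word, $r$ is added only at the back, and letters are removed
only at the ends. So all reachable words lie in $s^*r^*$. In both cases there
are $O(n^2)$ words, and $O(n^4)$ reachable sequents.

\smallskip\noindent3.~Unfold the left successor graph into a tree, starting
from the left side of $\sigma_t$. Since $\cT=\emptyset$, this is either the
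syntax tree of a concept in $\cA$, or a root $\{a\}$ above the syntax trees of
the concepts asserted of $a$. It has $O(n)$ nodes. The same holds on the right.
Every path lifts to a sequence of triples $(p,w,q)$, where $p$ and $q$ are nodes
of the left and the right tree.

Label the left nodes by words $\lambda(p)$ as follows. The root carries the word
of $\sigma_t$. On passing from a node $\dia sC$ to its child, add $s$ at the
front. On passing from a node $[r]C$ to its child, delete the first letter, if
there is one. Otherwise keep the label. Label the right nodes by words $\rho(q)$
symmetrically: the root carries $\eps$, passing through $[r]$ adds $r$ at the
back, and passing through $\dia s$ deletes the last letter, if there is one. We
claim that in every reachable triple
\[
w=uv\quad\text{for a prefix $u$ of $\lambda(p)$ and a suffix $v$ of $\rho(q)$.}
\]
This holds initially. A step through $\Diamond_L$ adds the same letter at the
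front of $u$ and of $\lambda(p)$. Consider a step through $\Box_L$. If
$u\ne\eps$, it deletes the first letter of both $u$ and $\lambda(p)$. If
$u=\eps$, it deletes the first letter of $v$, which leaves a suffix of
$\rho(q)$. The rules $\Box_R$ and $\Diamond_R$ are symmetric, and the other rules
change none of $w$, $\lambda$, $\rho$. This proves the claim. Labels have length
$O(n)$, so there are $O(n^4)$ reachable triples.

\smallskip\noindent4.~It suffices to compute $\delta^\circ$. Indeed,
Lemma~\ref{lem:degree} applies to $\sigma_t$, unless $\HH$ is not a Heyting
algebra and $t$ is $I(a,x)$ or $R_r(a,x)$. In that case we use \eqref{eq:fix}
once, and case 3 of the lemma applies to all the premises. The subsets
$\cB\subseteq\cA^+$ can be enumerated in polynomial space. So we only have to
decide $\cB$-derivability, for a reachable sequent whose word has length at most
$1$.

Consider the following game. At a sequent, Prover picks an instance of an axiom
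or rule with that conclusion, using ABox rules only from $\cB$. Refuter then
picks one of its premises. Prover wins iff an instance without premises is
eventually picked. By K\"onig's lemma, Prover has a winning strategy exactly
from the $\cB$-derivable sequents.

This is a one-counter game of polynomial size. The control state holds the two
sides and the chosen rule. If $\Sigma=\{r\}$, the counter holds the length of
the word. Suppose that $\cG=\{r\}$ and $\cF=\{s\}$ with $r\neq s$. As in item 2,
the word is $r^k$, or $s^k$, or a \emph{mixed} word $s^kr^l$ with $k,l\ge1$. At
a mixed word, Id, $\Box_L$, $\Diamond_R$ and the ABox rules without premises are
unavailable. All other axioms and rules apply regardless of the word, and the
words in their premises are again mixed. So all mixed words can be represented
by one flag in the control state. For $r^k$ and $s^k$, we keep the letter in the
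control state and $k$ in the counter. The test $k=1$, needed for role
assertions, is a decrement followed by a zero test. The initial counter value
can be set by one extra transition. Fact~\ref{fact:game} now applies.

\smallskip\noindent5.~As in item 4, $\delta(\sigma_t)$ is a monotone expression
in finitely many values $\delta^\circ(\sigma)$. Enumerate all derivations, and
approximate each $\delta^\circ(\sigma)$ using the sets $\cB$ found so far. There
are only finitely many sets $\cB$, so the resulting lower bounds for
$\delta(\sigma_t)$ are eventually exact. Doing this for all negative assertions
in parallel finds a clash iff there is one.
\end{proof}

\section{Soundness of the algorithm}\label{sec:sound}

We show that a knowledge base without a clash has a model. In this section and
the next, cycles and nominals are allowed, and $\HH$ need not be a Heyting
algebra.

Let $A$ consist of all pairs $(B,u)$ and $X$ of all pairs $(v,D)$, where $B,D$
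are concepts with nominals and $u,v\in\Sigma^*$. Define
\[
I\bigl((B,u),(v,D)\bigr)=\delta(B\vdash_{uv}D),\qquad
R_r\bigl((B,u),(v,D)\bigr)=\delta(B\vdash_{urv}D).
\]

\begin{lemma}\label{lem:compat}
Every relation $R_r$ is $I$-compatible.
\end{lemma}
\begin{proof}
We have $R_r(\cdot,(v,D))=I(\cdot,(rv,D))$ and
$R_r((B,u),\cdot)=I((B,ur),\cdot)$. Hence
$R_r^{(0)}[\{\alpha/(v,D)\}]=\{\alpha/(rv,D)\}^\downarrow$ and
$R_r^{(1)}[\{\alpha/(B,u)\}]=\{\alpha/(B,ur)\}^\uparrow$.
\end{proof}

Put $C^-=\gamma(C,\eps)$ and $C^+=\mu(\eps,C)$. We say that a fuzzy formal
concept $c$ \emph{fits} $C$ if $C^-\le c\le C^+$. By the definition of the order
and Lemma~\ref{lem:S},
\begin{align}
C^-\le c&\iff\val c(C,\eps)=1\iff
\descr c(v,D)\le\delta(C\vdash_vD)\text{ for all }(v,D),\label{eq:low}\\
c\le C^+&\iff\descr c(\eps,C)=1\iff
\val c(B,u)\le\delta(B\vdash_uC)\text{ for all }(B,u).\label{eq:up}
\end{align}
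If $E$ is a concept name or a nominal, then
$\val{E^+}(E,\eps)=\delta(E\vdash_\eps E)=1$, and so $E^-\le E^+$.

Interpret each object name $a$ as $(\{a\},\eps)$ and each feature name $x$ as
$(\eps,\{x\})$. Let $\mathbb V$ be the set of maps $\nu$ which assign to every
concept name $N$ a concept fitting $N$. It is a product of nonempty intervals
$[N^-,N^+]$, hence a complete lattice. Each $\nu\in\mathbb V$ determines an
interpretation, in which we denote the value of $C$ by $C^\nu$.

\begin{lemma}\label{lem:fit}
For every $\nu\in\mathbb V$ and every concept $C$ with nominals, $C^\nu$ fits
$C$.
\end{lemma}
\begin{proof}
We use induction on $C$. For concept names the claim is the definition of
$\mathbb V$. For nominals it holds because $\{a\}^\nu=\{a\}^-$ and
$\{x\}^\nu=\{x\}^+$. The greatest concept lies above $\top^-$, and it lies below
$\top^+$ by \eqref{eq:up}, since $\delta(B\vdash_u\top)=1$.

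Suppose that $c_i$ fits $C_i$ for $i=1,2$. By $\wedge_L$,
\[
\descr{c_i}(v,D)\le\delta(C_i\vdash_vD)\le\delta(C_1\wedge C_2\vdash_vD).
\]
So $(C_1\wedge C_2)^-$ lies below both $c_i$, and hence below $c_1\wedge c_2$.
By $\wedge_R$,
\[
\val{c_1\wedge c_2}(B,u)\le\delta(B\vdash_uC_1)\wedge\delta(B\vdash_uC_2)
\le\delta(B\vdash_uC_1\wedge C_2).
\]
Thus $c_1\wedge c_2$ fits $C_1\wedge C_2$.

Suppose that $c$ fits $C$. By \eqref{eq:low} and $\Box_L$, for all $(v,D)$ we
have
\[
\descr c(v,D)\le\delta(C\vdash_vD)\le\delta([r]C\vdash_{rv}D)
=R_r\bigl(([r]C,\eps),(v,D)\bigr).
\]
Hence $\val{[r]c}([r]C,\eps)=1$, that is, $([r]C)^-\le[r]c$. Next,
$\descr c(\eps,C)=1$ by \eqref{eq:up}. Taking only the feature $(\eps,C)$ in the
meet that defines $\val{[r]c}$, and then using $\Box_R$, we get
\[
\val{[r]c}(B,u)\le R_r\bigl((B,u),(\eps,C)\bigr)=\delta(B\vdash_{ur}C)
\le\delta(B\vdash_u[r]C).
\]
Thus $[r]c$ fits $[r]C$.

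The cases of $\bot$, $\vee$ and $\dia s$ are obtained by exchanging objects with
features, left rules with right rules, and \eqref{eq:low} with \eqref{eq:up}.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
There is a model $\cM$ of $(\cA^+,\cT)$ such that $t^\cM\le\delta(\sigma_t)$ for
every ABox term $t$. If $\cK$ has no clash, then $\cM$ is a model of $\cK$.
\end{theorem}
\begin{proof}
For $\nu\in\mathbb V$, put $\Phi(\nu)(N)=B^\nu$ if $N\equiv B$ is in $\cT$, and
$\Phi(\nu)(N)=\nu(N)$ if $N$ is primitive. By the TBox rules, \eqref{eq:low} and
\eqref{eq:up}, a concept which fits $B$ also fits $N$. So
Lemma~\ref{lem:fit} shows that $\Phi$ maps $\mathbb V$ into itself. All
constructors are monotone, so $\Phi$ is monotone and has a fixed point. The
corresponding interpretation $\cM$ satisfies $\cT$.

If $t$ is $I(a,x)$ or $R_r(a,x)$, then $t^\cM=\delta(\sigma_t)$ by construction.
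The ABox rules without premises then show that $\cM$ satisfies the positive
assertions about such terms. If $t$ is $a:C$ or $x::C$, then
$t^\cM\le\delta(\sigma_t)$ by Lemma~\ref{lem:fit}, together with \eqref{eq:up}
or \eqref{eq:low} respectively.

Now let $\alpha\le a:B$ be in $\cA$. For every feature $(v,D)$, by
\eqref{eq:low} and the ABox rule,
\[
\alpha\otimes\descr{B^\cM}(v,D)\le\alpha\otimes\delta(B\vdash_vD)
\le\delta(\{a\}\vdash_vD)=I\bigl(a^\cM,(v,D)\bigr).
\]
Residuation gives $\alpha\le\descr{B^\cM}^\downarrow(a^\cM)=(a:B)^\cM$.
Assertions $\alpha\le x::B$ are dual.

Finally, if $\cM$ violates a negative assertion $\alpha\not\le t$, then
$\alpha\le t^\cM\le\delta(\sigma_t)$, which is a clash.
\end{proof}

\section{Completeness of the algorithm}\label{sec:complete}

It remains to show that a consistent knowledge base has no clash. The reason is
that $\delta$ bounds the values of terms from below in every model.

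\begin{lemma}\label{lem:below}
If $\cM$ is a model of $(\cA^+,\cT)$, then $\delta(\sigma_t)\le t^\cM$ for every
ABox term $t$.
\end{lemma}
\begin{proof}
For $w=r_1\cdots r_k$, write $[w]=[r_1]\cdots[r_k]$ and
$\dia w=\dia{r_k}\cdots\dia{r_1}$ for the composite operators on the concept
lattice. By Lemma~\ref{lem:S}(3) we may define
\[
d(C\vdash_wD)=S(C^\cM,[w]D^\cM)=S(\dia wC^\cM,D^\cM).
\]
By Lemma~\ref{lem:S}(4), $d(\sigma_t)=t^\cM$. So it suffices to show that $d$ is
closed. We use the first expression for the axioms and rules that act on the
left side, and the second for those that act on the right.

The axioms and the rules for $\wedge$ and $\vee$ follow from
Lemma~\ref{lem:S}(1,2). For $\Box_R$, $\Diamond_L$ and the TBox rules, the
premise and the conclusion have the same value. For $\Box_L$ and $\Diamond_R$,
Lemma~\ref{lem:S}(1,3) gives
\begin{align*}
S([r]c,[r][w]e)&=S(\dia r[r]c,[w]e)\ge S(c,[w]e),\\
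S(\dia s\dia wc,\dia se)&=S(\dia wc,[s]\dia se)\ge S(\dia wc,e).
\end{align*}
If $\alpha\le a:B$ is in $\cA$, then $\alpha\le S(\gamma a^\cM,B^\cM)$. Hence
$\alpha\otimes d(B\vdash_wD)\le d(\{a\}\vdash_wD)$ by Lemma~\ref{lem:S}(1). The
rule for $\alpha\le x::B$ is dual. For the ABox rules without premises,
$\alpha\le t^\cM=d(\sigma_t)$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
A consistent knowledge base has no clash.
\end{theorem}
\begin{proof}
If $\alpha\le\delta(\sigma_t)$, then by Lemma~\ref{lem:below} no model of
$(\cA^+,\cT)$ satisfies $\alpha\not\le t$.
\end{proof}

Theorems~\ref{thm:term}, \ref{thm:sound} and~\ref{thm:complete} prove all the
upper bounds in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:turing}
These upper bounds hold for ordinary Turing machines if $\HH$ is finite. They
also do if $\HH$ is $[0,1]$ with the G\"odel, \L ukasiewicz or product t-norm
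and the degrees are rationals written in binary. As before, nominals require a
Heyting algebra.
\end{corollary}
\begin{proof}
The finite case is clear. On a chain, each value of $\delta^\circ$ is $0$, $1$
or an input degree. By Lemma~\ref{lem:degree} and \eqref{eq:fix}, every truth
value used in the proof of Theorem~\ref{thm:term} is such a value or the
$\otimes$-product of two of them. So all these numbers have polynomial length.
\end{proof}

We return to the second example of Section~\ref{sec:examples}. The sequent
$N\vdash_rP$ is $\emptyset$-derivable. Lemma~\ref{lem:degree} gives
$\delta(N\vdash_r\{x\})=0.7$ and $\delta(\{a\}\vdash_rP)=0.8$, so
$\delta(\{a\}\vdash_r\{x\})=0.8\otimes0.7$ by \eqref{eq:fix}. This is $0.7$,
$0.5$ and $0.56$ for the G\"odel, \L ukasiewicz and product t-norms,
respectively. Only the first value clashes with $0.6\not\le R_r(a,x)$.

\section{Lower bounds}\label{sec:lower}

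In this section we finish the proof of Theorem~\ref{thm:main}. Given a TBox,
\emph{derivable} means derivable without ABox rules. This notion does not depend
on $\HH$.

\begin{lemma}\label{lem:reduce}
Let $\cT$, $C$ and $D$ contain no nominals. The knowledge base
$(\{1\le a:C,\ 1\not\le a:D\},\cT)$ is inconsistent iff $C\vdash_\eps D$ is
derivable.
\end{lemma}
\begin{proof}
By Theorems~\ref{thm:sound} and~\ref{thm:complete} and
Lemma~\ref{lem:degree}(2), it is inconsistent iff $\{a\}\vdash_\eps D$ is
$\{1\le a:C\}$-derivable. A derivation of $C\vdash_\eps D$ gives such a
derivation by one application of the ABox rule. Conversely, take a derivation of
$\{a\}\vdash_\eps D$. Its right sides contain no nominal, so Id is never applied
to $\{a\}$. Replacing $\{a\}$ by $C$ and deleting the applications of the ABox
rule yields a derivation of $C\vdash_\eps D$.
\end{proof}

Since \PT{} and \PS{} are closed under complement, it suffices to show that
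derivability is hard for \PT, \PS{} or $\Sigma^0_1$, as appropriate.

The calculus has a mirror symmetry. It exchanges the two sides of a sequent,
reverses the word, and swaps $\wedge$ with $\vee$, $\top$ with $\bot$, boxes
with diamonds, and objects with features. So a reduction which uses $k$ box
roles and no diamonds gives one which uses $k$ diamond roles and no boxes. We
may therefore assume that $|\cG|\ge1$, and that $|\cG|\ge2$ if the signature is
wide.

\subsection{Acyclic TBoxes}

We use two standard facts \cite{Pap}. Evaluation of monotone circuits is
\PT-complete under logspace reductions. Truth of prenex quantified Boolean
formulas is \PS-complete, even with the matrix in conjunctive normal form, and
hence, by negation, also with the matrix in disjunctive normal form.

\begin{proposition}\label{prop:acyclic}
Derivability with respect to acyclic TBoxes is \PT-hard without any modal
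operator, and \PS-hard with two box roles.
\end{proposition}
\begin{proof}
Given a monotone circuit, take distinct primitive names $P,P'$ and a name $N_g$
for each gate $g$. Define $N_g\equiv P$ for true inputs and $N_g\equiv P'$ for
false inputs. For any other gate, define $N_g$ as the meet or the join of the
names of its inputs, according to its type. No left rule applies to $P$, so
induction on $g$ shows that $P\vdash_\eps N_g$ is derivable iff $g$ evaluates to
true.

Next let $\psi=\mathsf Q_1z_1\cdots\mathsf Q_mz_m\,
(\theta_1\vee\dots\vee\theta_k)$, where $k\geq1$ and each $\theta_j$ is a
satisfiable conjunction of literals. Let $r_0,r_1$ be distinct box roles. The
word $r_{b_1}\cdots r_{b_i}$ codes the assignment $z_1=b_1,\dots,z_i=b_i$. Let
$\circ_i$ be $\wedge$ if $\mathsf Q_i=\forall$, and $\vee$ otherwise. Take a
primitive name $P$ and, for $1\le i\le m$ and $1\le j\le k$, the definitions
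\begin{align*}
D_{m+1}&\equiv P,& D_i&\equiv[r_0]D_{i+1}\circ_i[r_1]D_{i+1},\\
B_{j,m+1}&\equiv P,& B_{j,i}&\equiv\bigwedge\{[r_b]B_{j,i+1}\mid
z_i=b\text{ falsifies no literal of }\theta_j\}.
\end{align*}
Put $C=\bigwedge_jB_{j,1}$. We claim that $C\vdash_\eps D_1$ is derivable iff
$\psi$ is true.

If a word $w$ of length $m$ satisfies $\theta_j$, then $B_{j,1}\vdash_wP$ is
derivable by $\equiv_L$, $\wedge_L$ and $\Box_L$. Hence so is
$C\vdash_wD_{m+1}$. Downward induction on $i$, using the right rules, now shows
that $C\vdash_uD_i$ is derivable whenever $u$ has length $i-1$ and makes
$\mathsf Q_iz_i\cdots\mathsf Q_mz_m\bigvee_j\theta_j$ true. The case $i=1$ gives
one direction of the claim.

For the other direction, interpret concepts as subsets of $\{r_0,r_1\}^*$. Let
$\|P\|$ be the set of words of length $m$ which satisfy $\bigvee_j\theta_j$.
Read $\wedge$ and $\vee$ as intersection and union, put
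$\|[r]B\|=\{u\mid ur\in\|B\|\}$, and interpret defined names by their
definitions. Consider the property $\|B\|\,w\subseteq\|D\|$ of a sequent
$B\vdash_wD$. It holds for Id, and it is preserved by the rules for $\wedge$,
$\vee$, boxes and definitions. So if $C\vdash_\eps D_1$ is derivable, then
$\|C\|\subseteq\|D_1\|$. Every assignment satisfying $\theta_j$ lies in $\|P\|$,
which says that $\eps\in\|B_{j,1}\|$. Hence $\eps\in\|C\|\subseteq\|D_1\|$, and
$\eps\in\|D_1\|$ says that $\psi$ is true.
\end{proof}

\subsection{Cyclic definitions and nominals}

Read from conclusion to premise, $\Box_R$ appends a letter to the word and
$\Box_L$ removes its first letter. So the word behaves as a queue. The
difficulty is that no rule lets one side of a sequent inspect the other, while a
queue machine needs a common control for reading and writing. We provide this
control through the second premises of $\vee_L$ and $\wedge_R$.

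An \emph{alternating queue machine} over a nonempty alphabet $\Gamma$ has a
finite set $Q$ of states, a set $Q_f\subseteq Q$ of final states, and a finite
set $\Delta$ of transitions $\tau=(q_\tau,u_\tau,v_\tau,Y_\tau)$. Here
$q_\tau\in Q$, $u_\tau,v_\tau\in\Gamma\cup\{\eps\}$ and
$\emptyset\ne Y_\tau\subseteq Q$. Its set $\Acc\subseteq Q\times\Gamma^*$ of
\emph{accepting configurations} is the least set such that
\begin{itemize}
\item $(q,\eps)\in\Acc$ for all $q\in Q_f$, and
\item $(q_\tau,u_\tau w)\in\Acc$ whenever $(p,wv_\tau)\in\Acc$ for all
$p\in Y_\tau$.
\end{itemize}

Suppose that $\Gamma\subseteq\cG$. Take distinct primitive names $Z$, $V_0$,
$V_1$, $U$, and $U_\tau$ for $\tau\in\Delta$. Let $[\eps]C$ stand for $C$. The
\emph{TBox of the machine} consists of the following definitions, where $P$
ranges over the primitive names just listed, $q$ over $Q$, and $\tau$ over
$\Delta$:
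\begin{align*}
P^*&\equiv P\wedge\bigwedge_{r\in\Gamma}[r]P^*,\\
L_q&\equiv U^*\wedge\bigwedge_{\tau:\,q_\tau=q}
\bigl(V_0^*\vee[u_\tau]L_\tau\bigr),
\quad\text{with the further conjunct $Z$ if $q\in Q_f$},\\
L_\tau&\equiv U_\tau^*\wedge\Bigl(V_1^*\vee\bigvee_{p\in Y_\tau}L_p\Bigr),\\
W_0&\equiv Z\vee V_0\vee\bigvee_{\tau\in\Delta}
\bigl(U_\tau\wedge[v_\tau]W_1\bigr),\\
W_1&\equiv V_1\vee(U\wedge W_0).
\end{align*}
Meets and joins over empty index sets are omitted. The left side of a sequent
announces its position through $U^*$ or $U_\tau^*$, and the right side does so
through $V_0$ or $V_1$. A side can move only by opening a branch which tests the
announcement of the other side. A transition is simulated in four moves: the
left side removes $u_\tau$, the right side appends $v_\tau$, the left side
branches to the states in $Y_\tau$, and the right side returns to $W_0$.

\begin{lemma}\label{lem:queue}
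For $q\in Q$ and $w\in\Gamma^*$, the sequent $L_q\vdash_wW_0$ is derivable iff
$(q,w)\in\Acc$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:proofs}.
\end{proof}

\begin{proposition}\label{prop:cyclic}
Derivability with respect to definitional TBoxes is \PS-hard with one box role,
and $\Sigma^0_1$-hard with two box roles. The same lower bounds hold for the
inconsistency of ABoxes with nominals, with $1$ as the only degree.
\end{proposition}
\begin{proof}
For the first statement, by Lemma~\ref{lem:queue} it suffices to prove these
bounds for the problem of deciding whether $(q,\eps)\in\Acc$.

Let $\Gamma=\{r\}$, and take a one-letter alternating automaton
$(Q,q_0,Q_f,\eta)$. We build a machine whose states are the elements of $Q$, the
compound subformulas of the formulas $\eta(q)$, and a new state $\iota$. Its
final states are those in $Q_f$. Its transitions are
\begin{gather*}
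(\iota,\eps,r,\{\iota\}),\qquad(\iota,\eps,\eps,\{q_0\}),\qquad
(q,r,\eps,\{\eta(q)\})\quad(q\in Q),\\
(\varphi_1\wedge\varphi_2,\eps,\eps,\{\varphi_1,\varphi_2\}),\qquad
(\varphi_1\vee\varphi_2,\eps,\eps,\{\varphi_i\})\quad(i=1,2).
\end{gather*}
Induction on $k$, with an inner induction on subformulas, shows that for
$q\in Q$ we have $(q,r^k)\in\Acc$ iff $q$ accepts $k$. So $(\iota,\eps)\in\Acc$
iff $q_0$ accepts some number, and Fact~\ref{fact:afa} applies.

For $|\Gamma|=2$, the machines in which every $Y_\tau$ is a singleton are the
ordinary queue automata over a binary alphabet. Their acceptance problem is
$\Sigma^0_1$-hard, by the classical simulation of Turing machines
(cf.~\cite{Vol}). The automaton writes the initial configuration and an end
marker into the queue, in a binary block code. It performs each step of the
Turing machine during one rotation of the queue. When a halting state appears,
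it empties the queue and enters a final state.

For the second statement, consider a derivation of $L_q\vdash_\eps W_0$. The
names $P^*$ and $L_\ell$, for $\ell\in Q\cup\Delta$, occur in it only on left
sides, and $W_0,W_1$ occur only on right sides. Replace each name $N$ of the
first kind by an object nominal $\{a_N\}$, and each $W_i$ by a feature nominal
$\{x_i\}$, throughout. Turn the definitions $N\equiv B$ and $W_i\equiv B$ into
the assertions $1\le a_N:B$ and $1\le x_i::B$. The resulting ABox rules are
exactly the instances of $\equiv_L$ and $\equiv_R$ that such a derivation can
use. So derivations of $L_q\vdash_\eps W_0$ from the TBox correspond to
derivations of $\{a_{L_q}\}\vdash_\eps\{x_0\}$ from this ABox, and conversely.
Add the assertion $1\not\le I(a_{L_q},x_0)$. By Theorems~\ref{thm:sound}
and~\ref{thm:complete} and Lemma~\ref{lem:degree}(2), the ABox obtained is
inconsistent iff $(q,\eps)\in\Acc$.
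\end{proof}

Lemma~\ref{lem:reduce} and Propositions~\ref{prop:acyclic}
and~\ref{prop:cyclic} give all the lower bounds in Theorem~\ref{thm:main}. None
of the reductions uses $\top$, $\bot$, an inverse role, or a degree other than
$1$. This completes the proof of the theorem.

\section{Conclusions and future directions}\label{sec:concl}

We have classified the consistency problem of \FALC{} with acyclic TBoxes and
with cyclic definitions, and shown that $\top$, $\bot$ and inverse roles can be
added without changing the classification. In both cases the complexity rises
exactly when a second box role or a second diamond role becomes available.
Three questions remain outside our results.

\smallskip\noindent\textit{Small models.} The tableaux algorithm of \cite{DM}
produces models of polynomial size for consistent \FALC{} ABoxes. The model in
Section~\ref{sec:sound} is infinite, and our algorithms never build it. We have
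not determined how large the smallest models must be in the extended language.

\smallskip\noindent\textit{Nominals beyond Heyting algebras.} With nominals, a
branch of a derivation can use the same assertion many times. If $\otimes$ is
not idempotent, the weights then accumulate, and Lemma~\ref{lem:degree} does not
apply. Our lower bounds still hold in this case, but we have no matching upper
bound for narrow signatures.

\smallskip\noindent\textit{RBox axioms.} Role inclusions suggest rules which
rewrite the word of a sequent. It would be useful to know which of them preserve
the bounds on reachable words in Theorem~\ref{thm:term}.

\begin{thebibliography}{99}\small
\bibitem{Bel} R. B\v{e}lohl\'avek. Fuzzy Galois connections.
\emph{Mathematical Logic Quarterly} 45, 1999.
\bibitem{vdB} I. van der Berg, A. De Domenico, G. Greco, K. Manoorkar,
A. Palmigiano and M. Panettiere. Non-distributive description logic. In
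\emph{TABLEAUX 2023}. Revised version: arXiv:2307.09561.
\bibitem{BCZ} M. Bravetti, M. Carbone and G. Zavattaro. Undecidability of
asynchronous session subtyping. \emph{Information and Computation} 256, 2017.
\bibitem{CPRTW} W. Conradie, A. Palmigiano, C. Robinson, A. Tzimoulis and
N. Wijnberg. The logic of vague categories. arXiv preprint, 2019.
\bibitem{Cos} S. Cosmadakis. The word and generator problems for lattices.
\emph{Information and Computation} 77, 1988.
\bibitem{DGPPS} A. De Domenico, G. Greco, A. Palmigiano, M. Piazza and
A. Sabatini. Refutation calculi for lattice-based logics: from display to
tableaux. arXiv:2605.24717, 2026.
\bibitem{DM} Y. Ding and K. Manoorkar. Fuzzy lattice-based description logic.
In \emph{LSFA 2024}, EPTCS. arXiv:2506.05833, 2025.
\bibitem{GJ} N. Galatos and P. Jipsen. Residuated frames with applications to
decidability. \emph{Transactions of the AMS} 365, 2013.
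\bibitem{GJLPT} G. Greco, P. Jipsen, F. Liang, A. Palmigiano and A. Tzimoulis.
Algebraic proof theory for LE-logics. arXiv:1808.04642.
\bibitem{Hol} M. Holzer. On emptiness and counting for alternating finite
automata. In \emph{Developments in Language Theory 1995}.
\bibitem{JS} P. Jan\v{c}ar and Z. Sawa. A note on emptiness for alternating
finite automata with a one-letter alphabet. \emph{Information Processing
Letters} 104, 2007.
\bibitem{LY} J. Lange and N. Yoshida. On the undecidability of asynchronous
session subtyping. In \emph{FoSSaCS 2017}.
\bibitem{LMSS} P. Lincoln, J. Mitchell, A. Scedrov and N. Shankar. Decision
problems for propositional linear logic. \emph{Annals of Pure and Applied
Logic} 56, 1992.
\bibitem{MW} K. Manoorkar and R. Wang. Query answering in lattice-based
description logic. arXiv:2409.02289.
\bibitem{Neb} B. Nebel. Terminological reasoning is inherently intractable.
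\emph{Artificial Intelligence} 43, 1990.
\bibitem{Pap} C. Papadimitriou. \emph{Computational Complexity}.
Addison-Wesley, 1994.
\bibitem{Ser} O. Serre. Parity games played on transition graphs of one-counter
processes. In \emph{FoSSaCS 2006}.
\bibitem{Vol} R. Vollmar. \"Uber einen Automaten mit Pufferspeicherung.
\emph{Computing} 5, 1970.
\bibitem{Whi} P. Whitman. Free lattices. \emph{Annals of Mathematics} 42, 1941.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

This appendix proves Lemma~\ref{lem:queue}. Let $\ell$ range over
$Q\cup\Delta$ and $i$ over $\{0,1\}$, and put $U_q=U$ for $q\in Q$. The
\emph{conjuncts} of $L_\ell$ are $U_\ell^*$, the parenthesized joins in its
definition, and $Z$ if $\ell\in Q_f$. The \emph{disjuncts} of $W_i$ are $V_i$,
the parenthesized meets in its definition, and $Z$ if $i=0$. All sides below are
subconcepts of the TBox of the machine. So derivations use only Id and the rules
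for $\wedge$, $\vee$, boxes and definitions.

\subsection{From accepting configurations to derivations}

For each primitive $P$ and each $w\in\Gamma^*$, the sequent $P^*\vdash_wP$ is
derivable, by induction on the length of $w$. Hence
\begin{equation}\label{eq:tests}
L_\ell\vdash_wU_\ell\quad\text{and}\quad V_i^*\vdash_wW_i\qquad
\text{are derivable for all }w\in\Gamma^*.
\end{equation}
We argue by induction on the definition of $\Acc$. If $q\in Q_f$, then
$L_q\vdash_\eps W_0$ follows from $Z\vdash_\eps Z$. Now let $\tau=(q,u,v,Y)$,
and suppose that $L_p\vdash_{wv}W_0$ is derivable for every $p\in Y$. Using
\eqref{eq:tests} in each line, we derive in turn
\[
\begin{array}{l@{\qquad}l}
L_p\vdash_{wv}W_1\ \ (p\in Y)&\text{through the disjunct }U\wedge W_0,\\
L_\tau\vdash_{wv}W_1&\text{through the conjunct }V_1^*\vee\bigvee_{p\in Y}L_p,\\
L_\tau\vdash_wW_0&\text{through the disjunct }U_\tau\wedge[v]W_1,\\
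L_q\vdash_{uw}W_0&\text{through the conjunct }V_0^*\vee[u]L_\tau.
\end{array}
\]

\subsection{From derivations to accepting configurations}

We need three lemmas about derivations from this TBox.

\begin{lemma}\label{lem:inv}
In each line below, if the sequent on the left has a derivation of height $h$,
then the sequents on the right have derivations of height at most $h$.
\[
\begin{array}{l@{\qquad\qquad}l}
C_1\vee C_2\vdash_wD& C_1\vdash_wD,\quad C_2\vdash_wD\\
C\vdash_wD_1\wedge D_2& C\vdash_wD_1,\quad C\vdash_wD_2\\
C\vdash_w[r]D& C\vdash_{wr}D\\
{[r]C}\vdash_{rw}D& C\vdash_wD
\end{array}
\]
\end{lemma}
\begin{proof}
We use induction on $h$. The last step is not Id, because the side being
decomposed is compound. If the last rule acts on that side, the required
sequents are its premises. Otherwise it acts on the other side. We then apply
the induction hypothesis to its premises, and apply the rule again. This is
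possible in the third line because the left rules remain applicable when $r$ is
appended to the words. It is possible in the fourth line because the premises of
the available right rules keep the first letter $r$, and these rules remain
applicable when it is removed.
\end{proof}

\begin{lemma}\label{lem:split}
Suppose that $L_\ell\vdash_wW_i$ has a derivation of height $h$. Then there is a
derivation of height less than $h$ of $K\vdash_wW_i$ for some conjunct $K$ of
$L_\ell$, or of $L_\ell\vdash_wJ$ for some disjunct $J$ of $W_i$.
\end{lemma}
\begin{proof}
Follow the derivation upwards until, for the first time, the left side is a
conjunct or the right side is a disjunct. Before that point, the left side is
$L_\ell$ or a meet of several conjuncts, and the right side is $W_i$ or a join
of several disjuncts. Only $\equiv_L$, $\wedge_L$, $\equiv_R$ and $\vee_R$ apply
to such a sequent. These rules have one premise and keep the word, so the point
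is reached, and the word there is $w$.

Suppose that the left side has become a conjunct $K$. Keep the derivation above
this point. Below it, delete the left steps, of which there is at least one, and
perform the right steps with $K$ as the left side. This derives $K\vdash_wW_i$
with smaller height. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:signals}
Let $P$ be one of the primitive names $Z,V_0,V_1,U,U_\tau$.
\begin{enumerate}
\item[(a)] If $P^*\vdash_wW_i$ is derivable, then $P$ is a disjunct of $W_i$.
\item[(b)] If $L_\ell\vdash_wP$ is derivable, then $P$ or $P^*$ is a conjunct of
$L_\ell$.
\item[(c)] If $Z\vdash_wW_i$ or $L_\ell\vdash_wZ$ is derivable, then $w=\eps$.
\item[(d)] If $[r]C\vdash_wW_i$ is derivable, then $w$ begins with $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Erase all boxes, and read the TBox as a system of monotone Boolean equations. If
$b$ is a solution and $C\vdash_wD$ is derivable, then $b(C)\le b(D)$, by
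induction on the derivation. We use two solutions. In both, each starred name
has the value of its primitive name.

In the first solution, $b_P$, the name $P$ is the only true primitive name. The
names $L_\ell$ take any values that solve their equations, and such values exist
by monotonicity. We make $W_i$ true iff $P$ is a disjunct of $W_i$. Then every
disjunct other than $P$ is false. Indeed, if $P$ is $Z$, $V_0$ or $V_1$, then
$U$ and all $U_\tau$ are false, and otherwise $W_0$ and $W_1$ are both false. In
particular, the equations for $W_0$ and $W_1$ hold.

In the second solution, $b^P$, the name $P$ is the only false primitive name.
The names $W_i$ take any values that solve their equations. We make $L_\ell$
false iff $P$ or $P^*$ is a conjunct of $L_\ell$. Then every conjunct other than
$P$ and $P^*$ is true. Indeed, if $P$ is $V_0$ or $V_1$, then all $L_\ell$ are
true, and each join contains one of them because $Y_\tau\ne\emptyset$. Otherwise
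$V_0^*$ and $V_1^*$ are both true. In particular, the equations for the $L_\ell$
hold.

Now (a) follows by applying $b_P$, and (b) by applying $b^P$.

For (c), note that no left rule applies to $Z$. So a derivation of
$Z\vdash_wW_i$ contains one of $Z\vdash_wJ$ for some disjunct $J$, and $b_Z$
shows that $J=Z$. Likewise, a derivation of $L_\ell\vdash_wZ$ contains one of
$K\vdash_wZ$ for some conjunct $K$. Here $b^Z$ shows that $K=Z$, since $Z^*$ is
not a conjunct. In both cases $Z\vdash_wZ$ is derivable, so it is an instance of
Id and $w=\eps$.

For (d), suppose that $w$ does not begin with $r$. Then no left rule applies to
a sequent with left side $[r]C$ and word $w$. So $[r]C\vdash_wJ$ is derivable
for some disjunct $J$. Each disjunct is a primitive name or a meet of a
primitive name with another concept. By Lemma~\ref{lem:inv}, $[r]C\vdash_wP'$ is
therefore derivable for some primitive $P'$. But no axiom or rule has this
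conclusion.
\end{proof}

\begin{proof}[End of the proof of Lemma~\ref{lem:queue}]
We prove the following three statements together, by induction on the height $h$
of a derivation of $L_\ell\vdash_wW_i$.
\begin{enumerate}
\item[(i)] If $\ell\in Q$, then $(\ell,w)\in\Acc$.
\item[(ii)] If $\ell=\tau\in\Delta$ and $i=0$, then $(p,wv_\tau)\in\Acc$ for all
$p\in Y_\tau$.
\item[(iii)] If $\ell=\tau\in\Delta$ and $i=1$, then $(p,w)\in\Acc$ for all
$p\in Y_\tau$.
\end{enumerate}
Take the conjunct $K$ or the disjunct $J$ given by Lemma~\ref{lem:split}. Every
sequent obtained from $K\vdash_wW_i$ or $L_\ell\vdash_wJ$ by
Lemma~\ref{lem:inv} has a derivation of height less than $h$. We use this in
each of cases 3--6. The letters (a)--(d) refer to Lemma~\ref{lem:signals}.

\smallskip\noindent1.~The case $K=U_\ell^*$ is excluded by (a), and the case
$J=V_i$ is excluded by (b).

\smallskip\noindent2.~Let $K=Z$ or $J=Z$. Then $Z$ is a conjunct of $L_\ell$, by
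(b) in the second case. So $\ell\in Q_f$. Also $w=\eps$ by (c), and (i) holds.

\smallskip\noindent3.~Let $K=V_0^*\vee[u_\tau]L_\tau$, so that $\ell=q_\tau$.
From $V_0^*\vdash_wW_i$ and (a) we get $i=0$. From $[u_\tau]L_\tau\vdash_wW_0$
we get $w=u_\tau w'$ for some $w'$, using (d) if $u_\tau\neq\eps$. Then
$L_\tau\vdash_{w'}W_0$ has a derivation of height less than $h$. By hypothesis
(ii), $(p,w'v_\tau)\in\Acc$ for all $p\in Y_\tau$. Hence $(\ell,w)\in\Acc$,
which is (i).

\smallskip\noindent4.~Let $\ell=\tau$ and
$K=V_1^*\vee\bigvee_{p\in Y_\tau}L_p$. From $V_1^*\vdash_wW_i$ and (a) we get
$i=1$. Hypothesis (i), applied to the sequents $L_p\vdash_wW_1$, gives (iii).

\smallskip\noindent5.~Let $i=0$ and $J=U_\tau\wedge[v_\tau]W_1$. From
$L_\ell\vdash_wU_\tau$ and (b) we get $\ell=\tau$. Hypothesis (iii), applied to
$L_\tau\vdash_{wv_\tau}W_1$, gives (ii).

\smallskip\noindent6.~Let $i=1$ and $J=U\wedge W_0$. From $L_\ell\vdash_wU$ and
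(b) we get $\ell\in Q$. Hypothesis (i), applied to $L_\ell\vdash_wW_0$, gives
(i).

\smallskip These cases cover all conjuncts and disjuncts. Statement (i) for
$i=0$ is the remaining direction of the lemma.
\end{proof}

\end{document}
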